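# LOCAL OPTIMAL TRANSPORT WITH A MOVING PRIOR: ONLY GAUSSIAN PRIORS GUARANTEE CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies clustering by local optimal transport when the prior transfer probabilities are recomputed from the current anchors. With a Gaussian prior the iteration is soft k-means, and it converges. We prove that no other smooth nonincreasing prior has this property. For each of them, at every temperature, there are planar data on which two anchors circle each other forever from every start in a prescribed compact set of distinct pairs. In higher dimensions, two anchors can simulate the iteration of any bounded continuous map, so they can also move chaotically. These behaviors persist on large random samples. For the Student $t$ prior, the learned sample weights of the unbalanced model do not restore convergence, whereas another closed-form choice of weights does.

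## 1 INTRODUCTION

Center-based clustering alternates between assigning samples to centers and moving each center to the mean of its samples. With Gaussian assignment probabilities this is soft k-means (Rose et al., 1990). In learned embedding spaces, the long-tailed Student $t$ kernel is a common substitute (Xie et al., 2016).

The local and unbalanced optimal transport model (LUOT) uses both kernels. A Student $t$ prior, computed from the distances between a sample and its targets, is tilted by the Gaussian factor of the transport cost. In the clustering version, the targets become anchors that move during training. The algorithm takes the prior as an input and does not say which anchor positions it should come from. A frozen prior gives block coordinate descent, but it ties the result to outdated positions. The self-consistent choice is to refresh the prior. **If the prior follows the anchors, do the anchors still converge?**

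One might expect so, since each step only takes weighted means and there is no step size to mistune. We answer the question for all smooth nonincreasing priors. Our contributions are the following.

- We show that convergence on all data sets characterizes the Gaussian prior. Every other prior fails with two anchors in the plane, however close to Gaussian it is (Theorem 1).
- We show that every non-Gaussian prior is universal. Two anchors in $\mathbb R^{2N+3}$ can simulate any bounded continuous map of $\mathbb R^N$ (Theorem 2), and chaos occurs in $\mathbb R^5$.
- For the Student $t$ prior with learned sample weights, we obtain perpetual rotation on almost uniform data in a ring (Theorem 3). We also give sample weights that restore convergence (Theorem 4).

## 2 RELATED WORK

Convergence results for center-based methods rest on an objective that decreases at each step. This covers the EM algorithm (Dempster et al., 1977), Student $t$ mixtures (Peel & McLachlan, 2000; Li et al., 2019) and the nonlinear means of Teboulle (2007). Recent work on softmax and entmax assignments also starts from an objective (Felix Arredondo et al., 2026). Mean shift, where centers do not compete for samples, converges for a wide class of non-Gaussian kernels (Yamasaki & Tanaka, 2024). Hamerly & Elkan (2002) combined membership functions and sample weights freely and compared the resulting methods empirically. Our iteration fits their template.

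The closest negative result we know is that Kohonen's self-organizing map has no energy function (Erwin et al., 1992). The lack of an energy does not by itself prevent convergence. We know of no earlier proof that a normalized-kernel centroid iteration fails to converge, and no characterization of the kernels for which it converges.

Several ideas in our proofs have precedents. Arbitrary dynamics have been realized on invariant manifolds of parabolic equations (Poláčik, 1995) and in learning in games (Andrade et al., 2021). Rotation caused by asymmetric interactions is familiar in physics (Fruchart et al., 2021). Iterating a map with a clock and two registers is due to Branicky (1995). Our task is to produce such structures using only positive data masses and two centroids.

## 3 LOCAL OPTIMAL TRANSPORT WITH A MOVING PRIOR

### 3.1 PRELIMINARIES

Let $x_1,\dots,x_n\in\mathbb R^d$ be samples, let $z_1,\dots,z_k$ be anchors, and put $s_{ij}=|x_i-z_j|^2$. We take the identity as encoder and decoder, and a uniform marginal prior $q$. The LUOT clustering objective is then

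$$\sum_i p_i\Big[\sum_j p_{j|i}s_{ij}+\lambda_1\mathrm{KL}(p_{\cdot|i}\|q_{\cdot|i})\Big]+\lambda_2\mathrm{KL}(p\|q),$$

where $0<\lambda_1<\infty$ and $0<\lambda_2\le\infty$. With $\alpha=\lambda_1/\lambda_2$, its successive block minimizers are

$$p_{j|i}\propto q_{j|i}e^{-s_{ij}/\lambda_1},\qquad p_i\propto\Big(\sum_jq_{j|i}e^{-s_{ij}/\lambda_1}\Big)^{\alpha},\qquad z_j^+=\frac{\sum_ip_ip_{j|i}x_i}{\sum_ip_ip_{j|i}}.\tag{1}$$

A superscript $+$ denotes the next iterate. Equation (38) of LUOT prints the priors in the anchor update; we use the exact minimizers. The case $\lambda_2=\infty$ gives $p_i=1/n$, as in the theoretical part of that paper.

### 3.2 PROBLEM FORMULATION

Before each step we set $q_{j|i}\propto\psi(s_{ij})$. Throughout, *the profile $\psi:[0,\infty)\to(0,\infty)$ is $C^\infty$ and nonincreasing*. The Student $t$ prior is $\psi(s)=1/(1+s)$. We call $\psi$ *Gaussian* if $\ln\psi$ is affine, which includes the uniform prior.

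Put $\phi(s)=\psi(s)e^{-s/\lambda_1}$ and $s_j=|x-z_j|^2$. For a compactly supported distribution $\mu$, one step is the map $T_\mu$ given by

$$z_j^+=\frac{\int w\,\pi_j\,x\,d\mu}{\int w\,\pi_j\,d\mu},\qquad \pi_j=\frac{\phi(s_j)}{\sum_l\phi(s_l)},\qquad w=\Big(\frac{\sum_l\phi(s_l)}{\sum_l\psi(s_l)}\Big)^{\alpha}.\tag{2}$$

An empirical measure $\mu$ gives back (1).

A property holds *robustly* if there are a compact set of anchor configurations and a positive tolerance such that it holds for every continuous map within that tolerance of $T_\mu$ on that set. By the uniform law of large numbers, it then holds almost surely for all sufficiently large i.i.d. samples from $\mu$. By continuity, it also holds on nonempty open sets of finite, equally weighted data sets.

For $k=2$, let $\theta=(z_1-z_2)/|z_1-z_2|$, the normal of the decision boundary. We write $\theta^t$ for its value after $t$ steps and interpolate linearly for real $t$.

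### 3.3 THEORETICAL ANALYSIS OF THE ITERATION

**Theorem 1.** *Let $\lambda_2=\infty$.*

*(a) If $\psi$ is Gaussian, the anchors converge for every $k$ and $d$, every finite data set and every start.*

*(b) Suppose that $\psi$ is not Gaussian, and let $K$ be a compact set of pairs of distinct points of $\mathbb R^2$. There are a compactly supported $\mu$ and numbers $\rho>0$ and $\gamma\in(0,1)$ such that the following holds robustly. From every start in $K$, at all sufficiently late steps, $|z_1-z_2|\ge\rho$ and $\theta$ turns counterclockwise by an angle between $\gamma/2$ and $2\gamma$.*

Part (a) is the known convergence of soft k-means and is contained in Theorem 4. Part (b) is proved in Appendix A.3. Coinciding anchors must be excluded from $K$, because they never separate.

**Theorem 2.** *Let $\lambda_2=\infty$ and let $\psi$ be non-Gaussian. Let $F:\mathbb R^N\to\mathbb R^N$ be continuous with $|F|\le1$, and let $0<\delta<1$. There are a compactly supported $\mu$ on $\mathbb R^{2N+3}$, a linear map $\Pi$ into $\mathbb R^N$, a number $M$ and an open set $\mathcal U$ of anchor pairs such that the following holds robustly.*

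*Each start in $\mathcal U$ has times $0=t_0<t_1<\cdots$, continuous in the start and with $1\le t_{l+1}-t_l\le M$, for which $y_l=\Pi\theta^{t_l}$ satisfies*

$$|y_{l+1}-F(y_l)|\le\delta\qquad\text{for all }l\ge0.$$

*Every $y_0$ in the unit ball is attained by a start in $\mathcal U$ that depends continuously on $y_0$.*

**Corollary 1.** *For $\lambda_2=\infty$ and every non-Gaussian $\psi$, there is an open set of finite data sets in $\mathbb R^5$ on which the two-anchor iteration has positive topological entropy.*

The proofs are in Appendix A.4. Both theorems use the same mechanism. On nearly isotropic data, the distance between the anchors adjusts quickly while their direction drifts slowly. The direction influences the distance, and the distance influences the direction. For a Gaussian prior these two influences match, and the drift is a gradient. For any other prior they can be made to differ. A light, distant shell of data then adds an arbitrary gradient to the drift, which lets us control it.

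### 3.4 EXTENSIONS TO THE UNBALANCED PROBLEM

By robustness, each example above persists for all sufficiently large $\lambda_2$. For fixed $\lambda_2$, however, the learned weights suppress distant samples, so they might be expected to cure the problem. The next result needs no distant samples.

**Theorem 3.** *Let $\psi(s)=1/(1+s)$, $2\lambda_1\le\lambda_2\le\infty$ and $\delta>0$. There is a distribution on a planar annulus, with density within a factor $1+\delta$ of uniform, for which the following holds robustly. From a nonempty open set of starts, the direction $\theta$ of two anchors rotates forever, and every point of the annulus changes its more probable anchor infinitely often.*

Different sample weights do give convergence, with the conditional probabilities unchanged. Let $\Phi(s)=\int_s^\infty\phi$.

**Theorem 4.** *Let $\psi$ be log-convex, and analytic on a neighborhood of $[0,\infty)$. Replace $w$ in (2) by $\sum_l\phi(s_l)/\sum_l\Phi(s_l)$. Then the anchors converge for every $k$ and $d$, every finite data set and every start.*

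The proofs are in Appendices A.5 and A.6. Theorem 4 applies the standard majorization argument for mixtures. Its weights are constant for a Gaussian prior. For the Student $t$ prior,

$$\frac{\Phi(s)}{\phi(s)}=\int_0^\infty e^{-u/\lambda_1}\frac{1+s}{1+s+u}\,du\in\Big[\frac{\lambda_1}{1+\lambda_1},\lambda_1\Big].$$

Thus weights that differ by a factor of at most $1+\lambda_1$ remove all the behaviors above.

## 4 CONCLUSIONS AND FURTHER WORK

With uniform sample weights, a prior that follows the anchors gives either an iteration that always converges or one that can simulate any bounded continuous map. Only Gaussian priors give the first kind.

Our examples are existence results. We do not estimate the sample sizes they need, and their motion is slow enough that a loose stopping rule could mistake it for convergence. They do not concern the algorithm with a frozen prior. One-dimensional data and the untilted Student $t$ kernel ($\lambda_1=\infty$) remain open.

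# A APPENDIX

## A.1 NOTATIONS

We write two anchors as $c\pm z$, with $z=r\theta$ and $|\theta|=1$. In A.1–A.4, $\lambda_2=\infty$. Put $\ell=-\ln\phi$ and $\beta=\ell'\ge1/\lambda_1$. The prior is Gaussian exactly when $\beta$ is constant.

We have $\pi_1-\pi_2=\tau(x-c,z)$, where

$$\tau(x,z)=\tanh\tfrac12\big[\ell(|x+z|^2)-\ell(|x-z|^2)\big].$$

This function is odd in $x$, has the sign of $\langle x,z\rangle$, and satisfies

$$|\tau(x,z)|\ge\tanh(2|\langle x,z\rangle|/\lambda_1).\tag{3}$$

If $\mu$ has mean zero, (2) becomes

$$z^+=\frac{P}{1-Q^2},\quad c^+=-Qz^+,\qquad P=\int\tau(x-c,z)\,x\,d\mu,\quad Q=\int\tau(x-c,z)\,d\mu.\tag{4}$$

When $|x|=R$ and $\langle x,\theta\rangle=\xi$, we have $|x\pm z|^2=R^2+r^2\pm2r\xi$, and we write $\tau(x,z)=\tau_R(\xi,r)$. For fixed $\rho>0$, define the even functions

$$a_R(\xi)=\int_0^\xi u\,\partial_\xi\tau_R(u,\rho)\,du,\qquad b_R(\xi)=\int_0^\xi\partial_r\tau_R(u,\rho)\,du.$$

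Given nonzero points $x_{(1)},x_{(2)}$, put $R_l=|x_{(l)}|$, $\xi_l=\langle x_{(l)},\theta\rangle$ and

$$A(\theta)=\sum_{l=1}^2a_{R_l}(\xi_l),\qquad B(\theta)=\sum_{l=1}^2b_{R_l}(\xi_l).$$

These are smooth even functions on $S^{d-1}$. Gradients of functions of $\theta$ are taken on the sphere.

## A.2 THE SLOW MOTION OF THE DECISION BOUNDARY

**Lemma 1** (Schneider, 2014, Section 3.5). *For $d\ge2$, every smooth even function on $S^{d-1}$ equals $\int_{S^{d-1}}|\langle y,\theta\rangle|f(y)\,dy$ for some continuous even $f$.*

**Lemma 2.** *Let $d\ge2$, let $K$ be a compact set of pairs of distinct anchors, and let $\rho$ be sufficiently small in terms of $K$ and $\phi$. Fix $x_{(1)},x_{(2)}$, a smooth even function $V$ on $S^{d-1}$, and $\varepsilon>0$. For every sufficiently small $\eta>0$ there is a compactly supported $\mu$ for which the following holds robustly. The set*

$$\Omega=\{|c|\le4\eta^3,\ |r-\rho-\eta A(\theta)|\le\eta^{3/2}\}$$

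*is mapped into itself, every orbit from $K$ enters it, and on $\Omega$*

$$|\theta^+-\theta-hY(\theta)|\le\varepsilon h,\qquad Y=A\nabla B+\nabla V,\quad h=\eta^2/\rho.\tag{5}$$

*Proof.* **Step 1: the data.** Define

$$G(\theta)=\sum_l\int_0^{\xi_l}\tau_{R_l}(u,\rho)\,du,\qquad g=\rho-\eta G+\eta^2V.$$

Apply Lemma 1 to $G$ and $V$. The constant $\rho$ corresponds to a positive constant density. Hence, for small $\eta$, we have $rg(\theta)=\int|\langle y,z\rangle|\,d\nu(y)$, where $\nu$ has a positive, continuous, even density on the sphere. Differentiating in $z$ gives

$$\int\operatorname{sign}\langle y,z\rangle\,y\,d\nu=g\theta+\nabla g.$$

Let

$$\mu_\eta=(1-2\eta)\delta_0+\frac\eta2\sum_l(\delta_{x_{(l)}}+\delta_{-x_{(l)}}).$$

Let $\nu_H$ be the image of $\nu$ under $y\mapsto Hy$, and let $\mu$ be the normalization of $\mu_\eta+H^{-1}\nu_H$. The shell has mass $O(1/H)$. Before normalization it contributes $\int\tau(Hy-c,z)\,y\,d\nu$ to $P$.

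Let $H\to\infty$. By (3) and the boundedness of the density of $\nu$, the map $T_\mu$ converges uniformly on compact subsets of $\{z\ne0\}$ to the map $T_\eta$ given by (4) with

$$P=\int\tau(x-c,z)\,x\,d\mu_\eta+g\theta+\nabla g,\qquad Q=\int\tau(x-c,z)\,d\mu_\eta.$$

This map is smooth in $(\eta,c,z)$ for $z\neq0$. Since $H$ is chosen last, it suffices to treat every map $T$ that is within $\eta^3$ of $T_\eta$ on a fixed compact set, specified below.

**Step 2: attraction.** At $\eta=0$, the new anchors are $\rho\theta/(1+Q)$ and $-\rho\theta/(1-Q)$, where $Q=\tau(-c,z)$. Therefore

$$Q^+=\tanh\tfrac12\Big[\ell\Big(\frac{\rho^2}{(1-Q)^2}\Big)-\ell\Big(\frac{\rho^2}{(1+Q)^2}\Big)\Big].$$

The number $Q_0=\max_K|Q|<1$ does not depend on $\rho$. Require $\rho\le1-Q_0$ and $8\rho^2\max_{[0,1]}\beta\le(1-Q_0^2)^2$. Then $|Q^+|\le|Q|/4$ whenever $|Q|\le Q_0$. So the iterates of $K$ under $T_0$ approach the sphere $\{c=0,\ r=\rho\}$ uniformly.

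On this sphere, $\partial c^+/\partial c=2\beta(\rho^2)zz^T$ at $\eta=0$, and its norm is at most $1/4$. For every $\eta$, symmetry gives $Q=0$ and $c^+=0$ when $c=0$. Thus, on a small neighborhood $\mathcal N=\{|c|\le r_1,\ |r-\rho|\le r_2\}$ and for small $\eta$, the map $T$ satisfies

$$|c^+|\le|c|/2+\eta^3,\qquad z^+=P|_{c=0}+O(|c|+\eta^3)=\rho\theta+O(|c|+\eta).\tag{6}$$

Take $r_1$ small relative to $r_2$. Then $T$ maps $\mathcal N$ into itself.

Fix $n_0$ such that $T_0^{n_0}K$ lies in the interior of $\mathcal N$. As the compact set in Step 1, take a compact neighborhood of $\mathcal N\cup\bigcup_{t\le n_0}T_0^tK$ in $\{z\ne0\}$. For small $\eta$, every $T$-orbit from $K$ enters $\mathcal N$. By (6), it eventually satisfies $|c|\le4\eta^3$, and this inequality persists.

**Step 3: the drift.** We have $x_{(l)}=\xi_l\theta+\nabla\xi_l$ and $\nabla G=\sum_l\tau_{R_l}(\xi_l,\rho)\nabla\xi_l$. For $|c|\le4\eta^3$, the components of $z^+$ along and perpendicular to $\theta$ are therefore

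$$\langle z^+,\theta\rangle=\rho+\eta\Big[\sum_l\xi_l\tau_{R_l}(\xi_l,r)-G\Big]+O(\eta^2),\tag{7}$$

$$z^+_\perp=\eta\sum_l\big[\tau_{R_l}(\xi_l,r)-\tau_{R_l}(\xi_l,\rho)\big]\nabla\xi_l+\eta^2\nabla V+O(\eta^3).\tag{8}$$

At $r=\rho$, the bracket in (7) equals $A$, by integration by parts.

One step gives $r=\rho+O(\eta)$. Whenever $r=\rho+O(\eta)$, equations (7) and (8) give $\theta^+=\theta+O(\eta^2)$ and $r^+=\rho+\eta A(\theta^+)+O(\eta^2)$. Hence the orbit enters $\Omega$, and $T\Omega\subset\Omega$.

On $\Omega$, expanding (8) in $r$ gives $z_\perp^+=\eta^2Y+O(\eta^{5/2})$. It follows that $\theta^+=\theta+hY+O(\eta^{5/2})$, which implies (5). ∎

## A.3 THE PROOF OF THEOREM 1

**Lemma 3.** *Let $d=2$ and let $\psi$ be non-Gaussian. For every sufficiently small $\rho$ there are $x_{(1)},x_{(2)}$ with $\Gamma:=\oint_{S^1}A\,dB>0$.*

*Proof.* Put $\beta_\pm=\beta(R^2+\rho^2\pm2\rho\xi)$. At $r=\rho$,

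$$\partial_\xi\tau_R=(1-\tau_R^2)\rho(\beta_++\beta_-),\qquad\partial_r\tau_R=(1-\tau_R^2)\big[\xi(\beta_++\beta_-)+\rho(\beta_+-\beta_-)\big].$$

For $\xi\ne0$, this gives $\xi a_R'(\xi)>0$ and

$$\rho\,b_R'=(1+2\rho^2\chi_R)\,a_R',\qquad\chi_R(\xi)=\frac{\beta_+-\beta_-}{2\rho\xi(\beta_++\beta_-)}.\tag{9}$$

Let $\hat a_m(R)$ and $\hat b_m(R)$ be the cosine coefficients of $a_R(R\cos\vartheta)$ and $b_R(R\cos\vartheta)$. Integration by parts gives, with $\xi=R\cos\vartheta$,

$$\hat a_2(R)=\frac1\pi\int_0^{2\pi}\xi a_R'(\xi)\sin^2\vartheta\,d\vartheta>0.$$

The analogous identity holds for $\hat b_2$. By (9),

$$\rho\,\hat b_2(R)/\hat a_2(R)=1+2\rho^2\bar\chi(R),$$

where $\bar\chi(R)$ is an average of $\chi_R$ with an almost everywhere positive weight.

We claim that $\bar\chi$ is not constant. There are two cases.

- Suppose that $\beta'/\beta$ takes different values at $R_1^2$ and $R_2^2$, with $R_1,R_2>0$. As $\rho\to0$, $\chi_R(\xi)$ tends to $(\beta'/\beta)(R^2)$ uniformly in $\xi$. So $\bar\chi(R_1)\ne\bar\chi(R_2)$ for small $\rho$.
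- Otherwise $\beta(s)=\beta(0)e^{\kappa s}$, with $\kappa\ne0$ because $\psi$ is not Gaussian. Then $\chi_R(\xi)=\tanh(2\kappa\rho\xi)/(2\rho\xi)$. Hence $|\bar\chi(1)|<|\kappa|$, while $\bar\chi(R)\to\kappa$ as $R\to0$.

Choose radii with $\bar\chi(R_1)\ne\bar\chi(R_2)$, and place the two points at polar angles $0$ and $\varphi$. By orthogonality,

$$\Gamma=\pi\sum_{m\ge1}m\big[\hat a_m(R_1)\hat b_m(R_2)-\hat a_m(R_2)\hat b_m(R_1)\big]\sin m\varphi.$$

The coefficient at $m=2$ is nonzero. So this odd function of $\varphi$ is not identically zero, and it takes a positive value. ∎

To prove Theorem 1(b), choose $\rho$ small enough for both lemmas and take the points of Lemma 3. As a function of the polar angle, $AB'$ is $\pi$-periodic with mean $\Gamma/2\pi$. Hence $V'=\Gamma/2\pi-AB'$ defines a smooth $\pi$-periodic function $V$, that is, an even function on $S^1$. The field $Y$ is then counterclockwise rotation at the constant speed $\Gamma/2\pi$. Lemma 2, with $\varepsilon=\Gamma/8\pi$ and small $\eta$, gives the claim with $\gamma=h\Gamma/2\pi$. ∎

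## A.4 THE PROOFS OF THEOREM 2 AND COROLLARY 1

**Step 1: four gradient flows evaluate $F$.** Let $\tilde F$ be smooth, compactly supported and within $\delta/3$ of $F$ on the ball of radius 2. Consider two registers $v=(v_1,v_2)\in\mathbb R^{2N}$, starting in $\mathcal B=\{|v_1|\le2,\ |v_2|\le2\}$.

Every symmetric positive definite matrix is the time-one map of the gradient flow of a quadratic form. For small $\kappa>0$, choose quadratic forms $W_1,W_3,W_4$ whose time-one maps send $v$ to

$$(v_1,\kappa^2v_2),\qquad(\kappa v_1,v_2/\kappa),\qquad(2v_1+v_2,\ v_1+v_2),$$

respectively. Let $W_2=\kappa\langle v_2,\tilde F(v_1)\rangle$.

Run the flows $\dot v=\nabla W_i$ in order, each for unit time. During the second flow the second register is $O(\kappa)$, so the first moves by $O(\kappa^2)$. The successive states are

$$(v_1,\kappa^2v_2),\quad(v_1,\kappa\tilde F(v_1))+O(\kappa^2),\quad(0,\tilde F(v_1))+O(\kappa),\quad(\tilde F(v_1),\tilde F(v_1))+O(\kappa).$$

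Fix $\kappa$ so that both final registers are within $2\delta/3$ of $F(v_1)$ for all $v\in\mathcal B$.

**Step 2: a clock runs the four flows.** Let $e_1,\dots,e_4$ be smooth nonnegative $2\pi$-periodic bumps. In one period, let each have integral one, with disjoint supports occurring in this order in $[1,2\pi-1]$. For $\omega\in\mathbb R^2\setminus\{0\}$, put $W(\omega,v)=\sum_ie_i(\arg\omega)W_i(v)$. With $J$ the rotation by $\pi/2$, consider

$$\dot\omega=J\omega+(1-|\omega|^2)\omega,\qquad\dot v=\nabla_vW(\omega,v).\tag{10}$$

The phase $\arg\omega$ grows at unit speed, and $|\omega|$ moves toward 1. Let

$$\Sigma=\{|\arg\omega|\le\tfrac12,\ \tfrac12\le|\omega|\le2,\ v\in\mathcal B\}.$$

A solution from $\Sigma$ reaches phase $2\pi$ in the interior of $\Sigma$, having performed Step 1.

Let $\mathcal K$ be a compact neighborhood of these solutions up to time 8, chosen to avoid $\omega=0$. Gronwall's inequality gives an $\varepsilon_1>0$ with the following property.

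(∗) Suppose that a piecewise $C^1$ curve starts in $\Sigma$ and that, while it is in $\mathcal K$, its velocity is within $\varepsilon_1$ of the field (10). Then it stays in $\mathcal K$, with phase speed in $[1/2,2]$, until the phase reaches $2\pi$. At that time it is again in $\Sigma$, and its first register is within $\delta$ of the value of $F$ at the initial first register.

Since the curve returns to $\Sigma$, property (∗) can be applied indefinitely.

**Step 3: the anchors follow (10).** Take $d=2N+3$, let $K$ be any single pair of distinct anchors, and choose $\rho$ small. Place the points of Lemma 3 in a plane through the origin. The form $A\,dB$ has nonzero integral over a great circle. Since $S^{d-1}$ is simply connected, the form is not closed. So $\nabla A$ and $\nabla B$ are linearly independent at some $\theta_*$.

The antisymmetric part of $\nabla B(\theta_*)\nabla A(\theta_*)^T$ thus has rank two. In suitable orthonormal coordinates $\mathbb R^2\times\mathbb R^{2N}$ on the tangent space,

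$$\nabla B(\theta_*)\nabla A(\theta_*)^T=S+\gamma_*(J\oplus0),\qquad S=S^T,\quad\gamma_*>0.$$

For $\theta$ near $\theta_*$, write its projection onto this tangent space as $\sigma_1u$, with $u=(\omega,\sigma_2v)$. Both $\omega$ and $v$ are linear in $\theta$, and we set $\Pi\theta=v_1$. Define

$$U(u)=-\tfrac12\langle u,Su\rangle+\gamma_*\big[-\tfrac14(1-|\omega|^2)^2+\sigma_2^2W(\omega,v)\big].$$

Let $V=-A(\theta_*)B+\sigma_1^2U(u)$ near the patch where $(\omega,v)\in\mathcal K$. For small $\sigma_1$ this patch is disjoint from its antipode, so $V$ extends to a smooth even function.

On the patch, $Y=(A-A(\theta_*))\nabla B+\nabla(\sigma_1^2U)$. For fixed $\sigma_2$, the equation $\dot\theta=Y$ therefore reads

$$\dot u=\big(S+\gamma_*(J\oplus0)\big)u+\nabla_uU+O(\sigma_1).$$

In the coordinates $(\omega,v)$, this is $\gamma_*$ times the field (10), up to the term $\gamma_*\sigma_2^2\nabla_\omega W$ and the $O(\sigma_1)$ error.

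Choose $\sigma_2$ small, then $\sigma_1$, and then $\varepsilon$ and $\eta$ in Lemma 2. Count each step as time $\gamma_*h$. By (5), the interpolated orbit of any start in $\Omega$ over the patch with $(\omega,v)\in\Sigma$ satisfies the hypothesis of (∗).

Let $\mathcal U$ be the interior of this set of starts. For $l\ge1$, let $t_l$ be the time, measured in steps, at which the lifted phase equals $2\pi l$. The bounds on the phase speed make $t_l$ continuous in the start. For small $h$ they also give $1\le t_{l+1}-t_l\le M$, with $M=14/(\gamma_*h)$. Finally, $y_0$ is attained at $\omega=(1,0)$, $v=(y_0,0)$, $c=0$ and $r=\rho+\eta A(\theta)$. This proves Theorem 2. ∎

For Corollary 1, take $N=1$, $F(y)=\cos2\pi y$ and $\delta=0.1$. Put $I_0=[-0.5,-0.1]$ and $I_1=[0.1,0.5]$. Suppose that $y_l$ maps an arc of starts onto $I_0$ or $I_1$. On that arc, $y_{l+1}$ takes a value at most $-0.9$ and a value at least $0.7$. So there are subarcs that $y_{l+1}$ maps onto $I_0$ and onto $I_1$. By induction, all $2^l$ itineraries of length $l$ occur on the arc parametrized by $y_0$.

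Two of these orbits that stay within a sufficiently small fixed distance for $Ml$ steps have close lifted phases. They then have close crossing times and close values $y_0,\dots,y_{l-1}$, and hence the same itinerary. There are therefore $2^l$ orbits that separate by a fixed distance within $Ml$ steps. The topological entropy on $\Omega$ is at least $(\ln2)/M$. Robustness gives an open set of finite data sets. ∎

## A.5 THE PROOF OF THEOREM 3

**Step 1: expansion near coinciding anchors.** Identify $\mathbb R^2$ with $\mathbb C$. Put $b=1/\lambda_1$, $s=|x|^2$, $y=1/(1+s)$ and $u=2\langle x,z\rangle=\bar xz+x\bar z$. Let $\mu$ be centrally symmetric, and let $\tilde\mu$ be the probability measure proportional to $e^{-s/\lambda_2}\mu$.

When $c=0$, the prior probabilities are $\frac12(1\pm u/(1+s+r^2))$. Then (2) gives $c^+=0$ and

$$z^+=\frac{\int C^{\alpha-1}D\,x\,d\tilde\mu}{\int C^\alpha\,d\tilde\mu},\qquad C=\cosh bu+\frac{u\sinh bu}{1+s+r^2},\quad D=\sinh bu+\frac{u\cosh bu}{1+s+r^2}.$$

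Define

$$\kappa_2=\frac{b^2}2+by,\qquad\kappa_3=(1-\alpha)(b+y)\kappa_2-\frac{b^3}6-\frac{b^2y}2.$$

Since $\alpha\le1/2$, we have $\kappa_3\ge b^3/12$ for $y\ge0$. Taylor expansion gives

$$C^\alpha=1+\alpha\kappa_2u^2+O(r^4),\qquad C^{\alpha-1}D=(b+y)u-y^2r^2u-\kappa_3u^3+O(r^5).$$

Write $[f]=\int f\,d\tilde\mu$, and put

$$f_0=b+y,\quad f_1=y^2+3s\kappa_3+\alpha\kappa_2,\quad f_2=s\kappa_3+\alpha\kappa_2,\quad f_3=sy^2+3s^2\kappa_3+2\alpha s\kappa_2.$$

Suppose that $[sf_0]=1+\varepsilon$ and $[f_0x^2]=O(\varepsilon)$. Substituting $u=\bar xz+x\bar z$ gives

$$z^+=(1+\varepsilon)z+[f_0x^2]\bar z-[f_3]r^2z-[f_1x^2]r^2\bar z-[f_2\bar x^2]z^3-[\kappa_3x^4]\bar z^3+O(r^5+\varepsilon r^3).\tag{11}$$

**Step 2: choosing the coefficients.** The function $sf_0$ increases from $0$ to $\infty$. So there is an arbitrarily thin annulus whose uniform distribution $\tilde\mu_0$ satisfies $\int sf_0\,d\tilde\mu_0=1$. Let $\Lambda=\int f_3\,d\tilde\mu_0>0$.

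The functions $f_0,f_1,f_2$ are linearly independent on this annulus. Indeed, substitute $s=1/y-1$. Then $f_2$ has a pole at $y=0$, while $f_1-3f_2=y^2-2\alpha\kappa_2$ and $f_0$ are polynomials of degrees two and one.

Take

$$d\tilde\mu=\big(1+g_0\,(sf_0-1)+\operatorname{Re}(g_2(s)\bar x^2)+\operatorname{Re}(g_4\bar x^4)\big)\,d\tilde\mu_0,$$

where $g_0\in\mathbb R$, $g_4\in\mathbb C$, and $g_2$ lies in the complex span of $f_0,f_1,f_2$. Different angular harmonics are orthogonal, and the Gram matrix of $f_0,f_1,f_2$ under $s^2d\tilde\mu_0$ is invertible. We can therefore prescribe

$$[sf_0]=1+\varepsilon,\quad[f_0x^2]=-i\eta\varepsilon,\quad[f_1x^2]=-(\tfrac12+i)\eta\Lambda,\quad[f_2x^2]=-\tfrac12\eta\Lambda,\quad[\kappa_3x^4]=\tfrac i2\eta^2\Lambda.$$

The resulting density relative to $\tilde\mu_0$ is $1+O(\eta+\varepsilon)$, and $[f_3]=\Lambda+O(\varepsilon)$. For a thin annulus and small $\eta,\varepsilon>0$, the measure $\mu\propto e^{s/\lambda_2}\tilde\mu$ is within a factor $1+\delta$ of uniform.

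Set $z=\sqrt{\varepsilon/\Lambda}\,\zeta$. On bounded sets, (11) becomes $\zeta^+=\zeta+\varepsilon X(\zeta)+O(\varepsilon^2)$. Writing $\zeta=\sqrt m\,e^{i\vartheta}$, the field $X$ is given by

$$X(\zeta)/\zeta=1-m+\eta m\cos2\vartheta+i\eta(m-1)e^{-2i\vartheta}-\tfrac i2\eta^2me^{-4i\vartheta}.$$

**Step 3: a trapping region.** Along the flow of $X$, the real and imaginary parts of this expression are $\dot m/(2m)$ and $\dot\vartheta$. Put $\Delta=m-1-\eta\cos2\vartheta$. On the band $|\Delta|\le\eta^{3/2}$,

$$\dot\Delta=-2\Delta+O(\eta^2),\qquad\dot\vartheta=\eta^2\cos^22\vartheta-\tfrac12\eta^2\cos4\vartheta+O(\eta^{5/2})=\tfrac12\eta^2+O(\eta^{5/2}).\tag{12}$$

It remains to control $c$. At $c=z=0$,

$$\frac{\partial c^+}{\partial c}=2\alpha b\,[xx^T]\preceq2\alpha\,[f_0xx^T]=\alpha(I+O(\varepsilon)).$$

Since $c^+=0$ at $c=0$, we get $|c^+|\le\frac34|c|$ for $|c|\le\varepsilon^3$ and $r=O(\sqrt\varepsilon)$. Such a value of $c$ changes $\zeta^+$ by $O(\varepsilon^{5/2})$.

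Fix $\eta$ small, and then $\varepsilon$ small. By (12), the compact set $\{|c|\le\varepsilon^3,\ |\Delta|\le\eta^{3/2}\}$ is mapped into its interior. On it, $\vartheta$ increases at each step by an amount strictly between $\varepsilon\eta^2/4$ and $\varepsilon\eta^2$. Both properties are robust.

The decision line passes through $c$, which lies well inside the hole of the annulus. As the line rotates, every point of the annulus changes sides infinitely often. ∎

## A.6 THE PROOF OF THEOREM 4

**Lemma 4** (Absil et al., 2005). *Let $E$ be real analytic, let $\sigma>0$, and let $(Z^t)$ be a bounded sequence with*

$$E(Z^t)-E(Z^{t+1})\ge\sigma|\nabla E(Z^t)|\,|Z^{t+1}-Z^t|.$$

*Suppose also that $E(Z^{t+1})=E(Z^t)$ implies $Z^{t+1}=Z^t$. Then $(Z^t)$ converges.*

For $Z=(z_1,\dots,z_k)$, define the analytic function

$$E(Z)=-\sum_i\ln\sum_j\Phi(s_{ij}).$$

Sums and integrals of log-convex functions are log-convex. Hence $\Phi(s)=\int_0^\infty\phi(s+u)\,du$ is log-convex, and $E$ is concave in the variables $s_{ij}$.

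Its partial derivatives $m_{ij}=\phi(s_{ij})/\sum_l\Phi(s_{il})$ are exactly the modified weights $w\pi_j$ at $x_i$. Put $m_j=\sum_im_{ij}$. Concavity and the fact that $z_j^+$ is the weighted mean give

$$E(Z)-E(Z^+)\ge\sum_jm_j|z_j^+-z_j|^2,\qquad\nabla_{z_j}E=2m_j(z_j-z_j^+).$$

After one step the anchors lie in the convex hull of the data, where each $m_j$ is bounded above and away from zero. Lemma 4 therefore applies. For a Gaussian prior, $\Phi$ is proportional to $\phi$, so $w$ is constant and Theorem 1(a) follows. ∎
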